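# Recovering Collapsed Communities from Higher-Order Aggregated Relational Data: Thresholds and Optimal Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A survey of order $m$ reports $OA,\dots,OA^m$, where $A$ is the adjacency matrix of a network and $O$ lists the groups that respondents are asked about. Communities *collapse* when their population response profiles coincide, and this can happen at every order at once. We ask whether such a survey can still find them, and determine the order at which it does. Consider a stochastic block model with $n$ nodes and degree of order $d$ in which all communities collapse. For fixed $m$, weak consistency is possible if and only if $d^{m-1}/n\to\infty$, and exact recovery if and only if $d^{m-1}/(n\log n)\to\infty$. With independently sampled labels the exponent is $m$. At the first threshold we find the limit of the optimal error. The lower bounds hold for every function of the exact integer answers. They rest on a local limit bound for the joint law of the walk counts of all nodes.

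## 1 Introduction

In aggregated relational data (ARD), each respondent counts their contacts in a few groups. Davison and Ward [7] add fan-out questions, which count contacts of contacts, and more generally consider the stack

$$OA,\ OA^2,\ \dots,\ OA^m .$$

Their recovery theory needs the communities to have distinct population profiles. This fails in the most basic example: two equal communities in the planted partition model, surveyed with $O=\mathbf 1_n^\top$. The profiles then agree at every order. They remark that collapsed communities may still affect the law of the answers.

We ask whether collapsed communities can be recovered from a single survey, and how large its order must be. We prove the following.

1. **The required order.** Each additional order multiplies the squared signal-to-noise ratio by a factor of order $d$, even if the initial signal is only a chance fluctuation of the edge counts (Proposition 5.1). This gives necessary and sufficient conditions for weak and exact recovery with any fixed number of communities (Corollary 5.3).
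2. **The optimal error.** In the critical window, the best possible error is that of a Gaussian mixture with random centres (Theorem 5.2). For two equal communities with edge probabilities $0.9$ and $0.1$, one degree question and one fan-out question give limiting optimal expected error $\arctan(3/4)/\pi\approx20.5\%$.
3. **A converse for exact counts.** Up to a factor $e^{o(n)}$, the law of the answers is dominated by a product of discrete Gaussians (Theorem C.1). Thus neither the dependence between respondents nor the arithmetic of their answers can lower the limiting error.

## 2 Notation and assumptions

### 2.1 Notation

We write $f(j)$ for row $j$ of a matrix $f$. The spectral norm is $\|f\|$, the Frobenius norm is $\|f\|_F$, and $\|f\|_{2\to\infty}=\max_j\|f(j)\|$. The standard Gaussian density in any dimension is $\varphi$, and $\Phi$ is the standard normal distribution function. Limits are taken as $n\to\infty$, and "whp" means with probability tending to one. Positive constants $c,C$ do not depend on $n$.

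### 2.2 Stochastic block models

Let $z\in[K]^n$, with $K\ge2$, have membership matrix $Z$ and communities $C_a$ of size $n_a=\nu_an$. The matrix $A$ is symmetric with zero diagonal. Its entries $A_{jk}\sim\mathrm{Bernoulli}(B_{z_jz_k})$ are independent for $j<k$. With $\rho\in(0,1]$, put

$$B=\rho\bar B,\qquad d=n\rho,\qquad \bar S_{ab}=\bar B_{ab}(1-B_{ab}),\qquad P^0=ZBZ^\top,\qquad P=\mathbb E[A].$$

For $f\in\mathbb R^{n\times L}$, let $\bar f=(Z^\top Z)^{-1}Z^\top f$ be the $K\times L$ matrix of its community averages.

### 2.3 The aggregated observation model

The rows of $O$ are the indicators of a known partition $G_1,\dots,G_L$ of $[n]$. The case $L=1$ is the degree query. We observe

$$Y=(v_1,\dots,v_m),\qquad v_t=A^tO^\top\in\mathbb Z^{n\times L}.$$

Since $v_1$ determines the degrees, $m=2$ is equivalent to asking the first-order and fan-out questions of [7].

Let $\alpha_g=|G_g|/n$ and $\omega_{ga}=|G_g\cap C_a|/n$. Fix a known probability vector $\nu^\circ$ with $\nu^\circ-\nu\to0$. Unless stated otherwise, $\nu^\circ=\nu$. Set $\kappa=\nu^{\circ\top}\bar B\nu^\circ$, $s=\nu^{\circ\top}\bar S\nu^\circ$ and $\sigma=\sqrt{sd}$. We measure the distance from collapse by

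$$\delta=\max_{g,b}\Big|\sum_a\omega_{ga}\bar B_{ab}-\kappa\alpha_g\Big|,\qquad \beta=\delta+\max_{g,b}\Big|\sum_a\omega_{ga}\bar S_{ab}-s\alpha_g\Big|.$$

The following assumptions are in force throughout.

- **(A1)** $K,L,m$ are fixed, and $\alpha,\nu,\rho,\bar B$ converge. The limits of $\alpha,\nu,\bar B,\bar S$ have positive entries, and the limit of $\bar B$ is nonsingular.
- **(A2)** $d\ge(\log n)^{11}$.
- **(A3)** $\beta\to0$.

Assumption (A3) says that the means and variances of the first-order answers agree across communities to leading order. When $\rho\to0$ it is equivalent to $\delta\to0$.

Let $n_{\rm err}$ be the number of misclassified nodes, minimized over relabellings. Weak consistency means $n_{\rm err}/n\to0$ in probability, and exact recovery means $n_{\rm err}=0$ whp. Upper bounds hold for each $z$. For lower bounds, $z$ is uniform among the assignments with the given $\omega$, and the estimator may know $O$, $B$ and $\omega$.

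## 3 Related work

Sufficient conditions for community recovery from ARD appear in [4, 7]. For first-order questions at logarithmic degree, Davison and Ward [8] locate the exact-recovery threshold using a projected Chernoff–Hellinger divergence, which is zero under collapse. Tseng [15] gives minimax rates for link probabilities from first-order counts in a dense model. To our knowledge, no matching bounds were known for higher-order questions.

Amplifying a chance correlation of size $n^{-1/2}$ by repeated multiplication is a familiar idea. It drives the algorithms of Abbe and Sandon [1] and Becchetti et al. [3], and entrywise bounds for powers appear in [6, 12]. Using Chebyshev polynomials to cancel backtracking is also standard [14]. Our upper bounds use these ideas. Our main contribution is the matching converse.

Simchowitz, El Alaoui and Recht [13] limit the growth of the overlap under matrix–vector queries when the noise is Gaussian. Sharp lower bounds for first-order methods with Lipschitz updates and outputs are proved in [5, 11]. Neither approach covers arbitrary functions of exact Bernoulli counts. The distinction matters, because one product with the vector $(2^j)_j$ reveals all of $A$.

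The converse in [8] exchanges respondents with equal answers. Such pairs need not exist here: in $G(n,1/2)$, three walk counts already distinguish all vertices whp [16]. We use exponential tilting and Fourier inversion instead, as in the enumeration of graphs by degree sequence [2, 10]. The new difficulty is that the coefficients of the linear constraints are themselves earlier answers.

## 4 Identifiability

The population profile of community $b$ is $\mu_b=OZB_{\cdot b}$. Following [7], two communities collapse if their profiles are equal.

**Proposition 4.1 (Collapse at every order).** We have $\bar B\nu=\kappa\mathbf 1+O(\delta)$, $\omega_{ga}=\alpha_g\nu_a+O(\delta)$ and $\beta\le C(\delta+\rho)$. If $\nu^\circ=\nu$, then $\delta\asymp d^{-1}\max_{b,b'}\|\mu_b-\mu_{b'}\|$. If $\delta=0$, then

$$O(P^0)^t=(\kappa d)^t\alpha\mathbf 1_n^\top\qquad\text{for all }t\ge1 .$$

So when $\delta=0$, the stacked population signal has identical columns, however many orders are collected.

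**Example 4.2.** Take two equal communities with edge probability $p$ within and $q\ne p$ between them, and let $L=1$. Then $\delta=\beta=0$. However, the realized average degrees of the two communities differ by a random amount with variance asymptotic to $4p(1-p)$. A fan-out answer adds up the degrees of the respondent's contacts, so it is sensitive to which community those contacts belong to. The next section shows how this accidental difference grows with the order.

## 5 Community recovery

Define Chebyshev polynomials by $\chi_{-1}=0$, $\chi_0=1$ and $\chi_{t+1}(x)=x\chi_t(x)-\chi_{t-1}(x)$. Put

$$\tilde A=\frac{A-\kappa\rho\mathbf 1\mathbf 1^\top}{\sigma},\qquad u_t=\chi_t(\tilde A)\,O^\top\operatorname{diag}(\alpha)^{-1/2}.$$

Since $\sigma\tilde Av_k=v_{k+1}-\kappa\rho\,v_0\mathbf 1_L(\mathbf 1_n^\top v_k)$, induction gives

$$u_t=\sum_{k\le t}v_kR_{kt},\qquad R_{tt}=\sigma^{-t}\operatorname{diag}(\alpha)^{-1/2}.\tag{1}$$

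The $L\times L$ matrices $R_{kt}$ depend on the data only through the totals $\mathbf 1_n^\top v_l$ with $l<t$. In particular, $u_m$ can be computed from the survey.

**Algorithm 1.** Compute $u_m$ and cluster its rows by one of three methods.

- *Approximate $k$-means.* Use $K$ centres, with objective within a fixed factor of the minimum.
- *Single linkage.* Merge clusters until $K$ remain.
- *Mixture fit.* Choose $\widehat\Gamma\in\mathbb R^{K\times L}$ to minimize, within $1/n$, the bounded-Lipschitz distance between $\sum_a\nu_a^\circ N(\widehat\Gamma(a),I_L)$ and the empirical law of the rows. Give node $j$ a label $a$ maximizing $\nu_a^\circ\varphi(u_m(j)-\widehat\Gamma(a))$.

### 5.1 How the order influences the signal

Define

$$T=\sqrt{d/s}\,(\bar B-\kappa\mathbf 1\mathbf 1^\top)\operatorname{diag}(\nu),\qquad \Gamma_t=T\bar u_{t-1},\qquad \Lambda_t=d^t\delta^2+\frac{d^{t-1}}n .$$

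The rows of $\Gamma_t$ are the cluster centres at order $t$, and $\Lambda_t$ is their squared scale. The first set of centres is deterministic:

$$(\Gamma_1)_{bg}=\sqrt{\frac{d}{s\alpha_g}}\Big(\sum_a\omega_{ga}\bar B_{ab}-\kappa\alpha_g\Big).\tag{2}$$

In descriptions of limit laws, parameters stand for their limits.

**Proposition 5.1 (Growth of the centres).**

(i) $\Gamma_t=O_P(\sqrt{\Lambda_t})$ for $t\ge1$, and $\Gamma_t=T^{t-1}\bar u_1+o_P(\sqrt{\Lambda_t})$ for $t\ge2$.

(ii) $\sqrt n(\bar u_1-\Gamma_1)$ converges in law to a Gaussian matrix $\Xi^0$ with

$$\mathbb E\,\Xi^0_{ag}=-\sqrt{\frac{\rho\alpha_g}{s}}\,\bar B_{aa},\qquad \operatorname{Cov}(\Xi^0_{ag},\Xi^0_{bh})=\frac{\mathbf 1\{a=b,\,g=h\}}{\nu_a}+\frac{\bar S_{ab}\sqrt{\alpha_g\alpha_h}}s .$$

Each column of $\Xi^0$ has nonsingular covariance.

(iii) Let $\varrho=1+\sum_{1\le k<m}\|\Gamma_k\|$. Then whp

$$\|u_m-Z\Gamma_m\|_F\le C\varrho\sqrt n,\qquad \|u_m-Z\Gamma_m\|_{2\to\infty}\le C\varrho\sqrt{\log n}.$$

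### 5.2 Main guarantee

The Bayes error of a Gaussian mixture with centres $\Gamma$ is

$$\mathsf e(\Gamma)=1-\int_{\mathbb R^L}\max_a\nu_a\varphi(x-\Gamma(a))\,dx .$$

Let $\Delta=\min_{a\ne b}\|\Gamma_m(a)-\Gamma_m(b)\|$. Let $\eta=\beta+d^{-1/5}(\log n)^2$, which tends to zero.

**Theorem 5.2.**

(i) If $\Lambda_m=O(\log n)$, then every estimator based on $Y$ satisfies, whp,

$$n_{\rm err}/n\ \ge\ \mathsf e(\Gamma_m)-C\sqrt\eta .$$

(ii) Suppose that $\sqrt{\Lambda_m}/\Delta=O_P(1)$. Then Algorithm 1 has the following guarantees.

- If $\Lambda_m\asymp1$, the mixture fit attains $n_{\rm err}/n\le\mathsf e(\Gamma_m)+o_P(1)$.
- If $\Lambda_m\to\infty$, approximate $k$-means is weakly consistent.
- If $\Lambda_m/\log n\to\infty$, single linkage achieves exact recovery.

### 5.3 Recovery regimes

The separation hypothesis in (ii) holds automatically in the two natural settings below.

- **Exact collapse.** Here $\delta=0$. Put $\Lambda_\star=d^{m-1}/n$ and $\Xi=\Xi^0$.
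- **Sampled labels.** The groups are fixed and the labels are drawn independently from $\nu^\circ$, where $\bar B\nu^\circ=\kappa\mathbf 1$ and $\bar S\nu^\circ-s\mathbf 1\to0$. Put $\Lambda_\star=d^m/n$. Let $\Xi$ have independent centred Gaussian columns with covariance $\bar B(\operatorname{diag}(\nu)-\nu\nu^\top)\bar B/s$.

Write $T_\infty=\lim T/\sqrt d$.

**Corollary 5.3 (Thresholds).** In both settings:

(i) If $\Lambda_\star\to\gamma\in[0,\infty)$, then

$$\inf_{\hat z}\ \mathbb E[n_{\rm err}/n]\ \longrightarrow\ \mathbb E\big[\mathsf e(\sqrt\gamma\,T_\infty^{m-1}\Xi)\big].$$

For $\gamma=0$ this is $1-\max_a\nu_a$, the error of a constant guess.

(ii) Weak consistency is possible if and only if $\Lambda_\star\to\infty$.

(iii) Exact recovery is possible if and only if $\Lambda_\star/\log n\to\infty$. If $\Lambda_\star\asymp\log n$, the optimal probability that $n_{\rm err}=0$ stays bounded away from both zero and one.

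With sampled labels, degree and fan-out questions therefore give weak consistency exactly when $d\gg\sqrt n$. Under exact collapse they never do, and a third-order question succeeds exactly when $d\gg\sqrt n$.

For two communities we can treat every rate of approach to collapse.

**Corollary 5.4 (Near collapse).** If $K=2$ and $\nu^\circ=\nu$, weak consistency is possible if and only if $d^m\delta^2+d^{m-1}/n\to\infty$.

## 6 Examples

Take $L=1$, $\nu^\circ=(1/2,1/2)$ and $B=\left(\begin{smallmatrix}p&q\\q&p\end{smallmatrix}\right)$. Put

$$\lambda^2=\frac{n(p-q)^2}{2\{p(1-p)+q(1-q)\}}.$$

In the critical window, half the difference between the two centres is asymptotically $N(0,v)$, where

$$v=\lim\frac{\lambda^{2(m-1)}}n\cdot\frac{2p(1-p)}{p(1-p)+q(1-q)}\quad\text{(equal sizes)},\qquad v=\lim\frac{\lambda^{2m}}n\quad\text{(sampled labels)}.$$

By Corollary 5.3(i), the optimal expected error tends to

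$$\mathbb E\,\Phi\big(-|N(0,v)|\big)=\frac1\pi\arctan\frac1{\sqrt v}.\tag{3}$$

For equal sizes with $m=2$, $p=0.9$ and $q=0.1$, we get $v=16/9$ and the error $20.5\%$ quoted above. This example has $p+q=1$, so even the covariances of the degrees, discussed in [7], do not depend on the partition.

The collapsed fan-out experiment of [7] has $n=3200$ and $p/q=7/3$. At degree $16\log n$, formula (3) evaluates to about $0.47$, $0.37$, $0.14$ and $0.03$ for $m=2,3,4,5$. These numbers come from the limit formula, and we have not run simulations. The first is consistent with the failure reported in [7] at order two.

## 7 Discussion

Collapse delays recovery by a number of orders that can be computed exactly. If $d\asymp n^a$ and $1/a$ is not an integer, the least sufficient order is $\lceil1/a\rceil+1$ under exact collapse and $\lceil1/a\rceil$ with sampled labels. With one order fewer, no estimator beats a constant guess asymptotically.

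Our results require a fixed order, groups of linear size and exact answers. We do not treat degree correction or logarithmic degree, where the order would have to grow with $n$. We also do not determine the limiting probability of exact recovery when $\Lambda_\star\asymp\log n$.

---

# Supplementary Materials

## A Concentration inequalities

Fix $z$, and put

$$X=(A-P^0)/\sigma,\qquad X_0=(A-P)/\sigma,\qquad w_t=\chi_t(X)u_0 .$$

The difference $X-X_0$ is deterministic and diagonal, with norm $O(n^{-1/2})$.

We use [9, Theorem 5.2]: if a graph has independent edges with probabilities at most $d'/n$, where $d'\ge\log n$, then $\|A-\mathbb EA\|\le C\sqrt{d'}$ with probability at least $1-1/n$. Hence $\|X\|+\|X_0\|\le C$ whp.

**Lemma A.1 (Entrywise bound).** For fixed $t$ and deterministic $f\in[-1,1]^n$, whp $\|X^tf\|_\infty\le C\sqrt{\log n}$.

*Proof.* Let $X_H$ be $X$ with the rows and columns in $H\subset[n]$ set to zero. For $j\notin H$, splitting each walk at its last visit to $j$ gives

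$$(X_H^kf)_j=(X_H^k)_{jj}f_j+\sum_{i=0}^{k-1}(X_H^i)_{jj}\sum_{l\notin H\cup\{j\}}X_{jl}\big(X_{H\cup\{j\}}^{k-i-1}f\big)_l .$$

The vector $h=X_{H\cup\{j\}}^{k-i-1}f$ is independent of row $j$. By Bernstein's inequality, the inner sum has absolute value at most

$$C\Big(\|h\|\sqrt{\log n/n}+\|h\|_\infty\log n/\sqrt d\Big)$$

with probability at least $1-n^{-t-2}$. Take a union bound over all $H,j,k,i$ with $|H|+k\le t$. When $\|X\|\le C$, we have $\|h\|\le C\sqrt n$ and $|(X_H^i)_{jj}|\le C$. Since $\log n\le\sqrt d$, induction on $k$ finishes the proof. ∎

**Lemma A.2 (Moments).** For fixed $t,t'$ and each community $a$,

$$\frac1{n_a}\sum_{j\in C_a}w_t(j)^\top w_{t'}(j)=\mathbf 1\{t=t'\}I_L+O(\beta)+O_P(d^{-1/2}).\tag{4}$$

Moreover,

$$\bar w_1=O_P(n^{-1/2}),\qquad \bar w_2=O_P(\beta+n^{-1/2}),\qquad T\bar w_t=O_P\big(\sqrt d\,(\delta+\rho+n^{-1/2})\big).\tag{5}$$

*Proof.* Let each of $f,f'$ be $\mathbf 1_n$ or a group indicator, and consider

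$$\mathcal W=\frac1n\sum_{j\in C_a}(X_0^kf)_j(X_0^lf')_j .$$

Replacing $X_0$ by $X$ changes this by $O_P(n^{-1/2})$. Expand $\mathcal W$ over walks of length $r=k+l$, and call the vertex $j$ the root. Group the walks into finitely many shapes, up to renaming vertices. The off-diagonal entries of $X_0$ are centred, and

$$\mathbb E\big[(X_0)_{ij}^2\big]=\frac{\bar S_{z_iz_j}}{sn},\qquad \mathbb E\big[(X_0)_{ij}^q\big]=\rho\sigma^{-q}\big(\bar B_{z_iz_j}+O(\rho)\big)\quad(q\ge2).$$

A shape with $v$ vertices and $e$ edges contributes to $\mathbb E\mathcal W$ only if it uses every edge at least twice. Its contribution is then $O(n^{v-1-e}d^{e-r/2})$, where $v\le e+1$ and $2e\le r$. Shapes other than trees thus contribute $O(1/n)$.

Two walks contribute to $\operatorname{Var}\mathcal W$ only if they share an edge and together use every edge at least twice. Their union is connected, so the same count gives $\operatorname{Var}\mathcal W=O(1/n)$.

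It remains to evaluate the trees. In doing so we may allow vertex labels to repeat, at cost $O(1/n)$.

*Proof of (4).* Take $f=\mathbf 1_{G_g}$ and $f'=\mathbf 1_{G_h}$. Trees with $2e<r$ contribute $O(d^{-1/2})$. The remaining shapes traverse each edge exactly twice. Their number is the $r$-th moment of the semicircle law on $[-2,2]$. These walks are closed, so they contribute only if $g=h$, and then one marked vertex must lie in $G_g$.

Sum out the non-root leaves one at a time. An unmarked leaf gives $1+O(\beta)$ and a marked leaf gives $\alpha_g+O(\beta)$. The root gives $\nu_a$, or $\omega_{ga}=\alpha_g\nu_a+O(\delta)$ if it is marked. Each shape therefore contributes $\alpha_g\nu_a+O(\beta)$. The polynomials $\chi_t$ are orthonormal for the semicircle law, which proves (4).

*Proof of (5).* Take $l=0$, $f=\mathbf 1_{G_g}$ and $f'=\mathbf 1_n$. For $k=1$ the mean is zero. For $k=2$ the only shape is a doubled edge, which contributes $\omega_{ga}+O(\beta+1/n)$. Since $w_2=X^2u_0-u_0$, this proves the first two bounds.

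For general $k$, sum out leaves using the edge weights $\bar B+O(\rho)$. A tree with $e$ edges contributes $d^e\sigma^{-k}\{\kappa^e\alpha_g\nu_a+O(\delta+\rho)\}$, and $d^e\sigma^{-k}=O(1)$. After division by $\nu_a$, the main term does not depend on $a$. Hence $\bar w_t$ is a bounded matrix with identical rows, plus $O_P(\delta+\rho+n^{-1/2})$. Finally, $T\mathbf 1_K=O(\sqrt d\,\delta)$ by Proposition 4.1. ∎

## B Proof of Proposition 5.1

For any $f$ we have $\tilde Af=Xf+ZT\bar f$. With $u_{-1}=0$, it follows that

$$u_t=Xu_{t-1}-u_{t-2}+Z\Gamma_t\qquad(t\ge1).\tag{6}$$

Solving this recursion gives

$$u_t=w_t+\sum_{k=1}^t\chi_{t-k}(X)Z\Gamma_k.\tag{7}$$

Part (iii) follows from (7), the bound $\|X\|\le C$ and Lemma A.1.

*Part (i).* By (2) and (5), both $\Gamma_1$ and $\bar u_1=\Gamma_1+\bar w_1$ are $O_P(\sqrt{\Lambda_1})$. Also $\Gamma_2=T\bar u_1$. For $t\ge2$, averaging (7) over communities gives

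$$\Gamma_{t+1}=T\Gamma_t+T\bar w_t+O_P\Big(\sqrt d\max_{k<t}\|\Gamma_k\|\Big).$$

Inductively, the last term is $O_P(\sqrt{\Lambda_t})=o_P(\sqrt{\Lambda_{t+1}})$. It remains to show that $T\bar w_t=o_P(\sqrt{\Lambda_{t+1}})$. Note that

$$\sqrt{\Lambda_{t+1}/d}\ \asymp\ d^{t/2}\delta+d^{(t-1)/2}n^{-1/2}.$$

For $t\ge3$, the quantity $\delta+\rho+n^{-1/2}$ is of smaller order than this, so (5) applies. For $t=2$, the facts $\beta\le C(\delta+\rho)$ and $\beta\to0$ give $\beta\le C\delta+o(\sqrt\rho)$. Thus $\beta+n^{-1/2}=o(d\delta+\sqrt\rho)$, and (5) applies again.

*Part (ii).* Entry $(a,g)$ of $\sqrt n\,\bar w_1$ is

$$\frac1{\sigma\nu_a\sqrt{n\alpha_g}}\sum_{j\in C_a,\,k\in G_g}(A-P)_{jk}-\sqrt{\frac\rho s}\,\frac{\bar B_{aa}\,\omega_{ga}}{\nu_a\sqrt{\alpha_g}} .$$

Each edge contributes $O((nd)^{-1/2})$, so the Lindeberg central limit theorem applies jointly to all entries. Pairing $(j,k)$ with itself gives the first covariance term, and pairing it with $(k,j)$ gives the second. For $x\ne0$,

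$$\operatorname{Var}\Big(\sum_a\nu_ax_a\Xi^0_{ag}\Big)=\frac1{2s}\sum_{a,b}\nu_a\nu_b\bar S_{ab}\,(x_a^2+x_b^2+2\alpha_gx_ax_b)>0,$$

because all terms are nonnegative and some diagonal term is positive. ∎

## C A local limit bound for the answers

Throughout this appendix, $\Lambda_m=O(\log n)$.

### C.1 The comparison measure

Put $\xi_t=u_t$ for $t<m$, and $\xi_m=u_m-Z\Gamma_m$. Let $\mathcal E$ be the event that

- **(E1)** $\|\xi_t\|_{2\to\infty}\le\log n$ for $0\le t\le m$;
- **(E2)** $\big\|n_a^{-1}\sum_{j\in C_a}\xi_t(j)^\top\xi_{t'}(j)-\mathbf 1\{t=t'\}I_L\big\|\le C\eta$ for all $a$ and $0\le t,t'\le m$;
- **(E3)** $\|\Gamma_t\|\le\eta$ for $1\le t<m$.

This event depends only on $(z,Y)$. For $t<m$, Proposition 5.1 gives $\Gamma_t=O_P(\sqrt{\log n/d})=o_P(\eta)$. Together with (7) and Lemmas A.1 and A.2, this shows that $\mathcal E$ holds whp.

Let $\tau=\tau(z,Y)=(Z^\top v_t)_{t<m}$. It takes $n^{O(1)}$ values, and it determines $\Gamma_m$ and all the coefficients in (1).

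Freeze a value of $\tau$, and use these coefficients and centres to define $u_t$ and $\xi_t$ for *every* integer array $y=(v_1,\dots,v_m)$ and every $z\in[K]^n$. Given the answers of node $j$ at orders below $t$, the coordinate $\xi_t(j)_g$ ranges over a translate of $h_{tg}\mathbb Z$, where

$$h_{tg}=\sigma^{-t}\alpha_g^{-1/2}.$$

Define a law $Q_{\tau,z}$ on integer arrays as follows. The nodes are independent. For $t=1,\dots,m$ in turn, the coordinates $\xi_t(j)_g$ are drawn independently from their translated lattices, with probabilities proportional to $\varphi$.

For $h=h_{tg}$ with $t\ge1$, Poisson summation gives

$$\sum_{x\in x_0+h\mathbb Z}h\varphi(x)e^{i\vartheta x}=e^{-\vartheta^2/2}+O(e^{-cd}),\tag{8}$$

uniformly in $x_0$ and $|\vartheta|\le\pi/h$. In particular, all normalizing constants are $1+O(e^{-cd})$.

**Theorem C.1 (Domination).** There is a set $\mathcal E^*$ of pairs $(z,y)$ such that $\mathbb P_z((z,Y)\in\mathcal E^*)\to1$ and

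$$\mathbb P_z(Y=y)\le e^{Cn\eta}\,Q_{\tau(z,y),z}(y)\qquad\text{for all }(z,y)\in\mathcal E^* .$$

We prove this by induction on the order. The Fourier estimate at order $\ell$ needs the earlier answers to have no arithmetic structure, and domination at order $\ell-1$ supplies this.

### C.2 The arithmetic condition

Fix $1\le\ell\le m$, and write $y^{(\ell)}=(v_1,\dots,v_\ell)$. Put

$$D=L\ell,\qquad U=[u_0,\dots,u_{\ell-1}],\qquad \mathcal B=\{\vartheta\in\mathbb R^D:|\vartheta_{tg}|\le\pi/h_{tg}\text{ for }0\le t<\ell,\ g\in[L]\}.$$

Write $U_k$ for row $k$ of $U$. Let $c_0=\min_g\sqrt{\alpha_g}$, so that $\mathcal B$ contains the ball of radius $2c_0$. Define $\mathcal N_\ell$ to be the event that

$$\frac1n\sum_k\big(1-\cos(U_k\vartheta)\big)\ge c_1\qquad\text{for all }\vartheta\in\mathcal B\text{ with }\|\vartheta\|\ge c_0 .$$

It depends only on $y^{(\ell-1)}$.

**Lemma C.2.** For a small enough constant $c_1$, the event $\mathcal N_1$ always holds. Moreover, uniformly in $\tau$ and $z$,

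$$Q_{\tau,z}\big(\|U\|_{2\to\infty}\le m\log n,\ \mathcal N_\ell\text{ fails}\big)\le e^{-cn}.$$

*Proof.* Let $\vartheta'$ collect the coordinates of $\vartheta$ with $t\ge1$. For $k\in G_g$, apply (8) conditionally, starting from the highest order. This gives

$$\mathbb E_Q\cos(U_k\vartheta)=\cos(h_{0g}\vartheta_{0g})\,e^{-\|\vartheta'\|^2/2}+O(e^{-cd}).$$

If $\|\vartheta\|\ge c_0$, then either $\|\vartheta'\|\ge c_0/2$, or $|h_{0g}\vartheta_{0g}|\in[c_0/(2\sqrt L),\pi]$ for some $g$. In both cases the average defining $\mathcal N_\ell$ has mean at least $3c_1$, for a suitable constant $c_1>0$. When $\ell=1$ this average is deterministic.

In general, Hoeffding's inequality shows that the average is at least $2c_1$ with probability $1-e^{-cn}$. Take a union bound over a $1/n$-net of the admissible $\vartheta$, which has $n^{O(1)}$ points. The bound on the rows of $U$ extends the estimate from the net to all $\vartheta$. ∎

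### C.3 Point probabilities

Fix $(z,y)\in\mathcal E\cap\mathcal N_\ell$, and regard all matrices computed from this pair as deterministic. With $V=[v_0,\dots,v_{\ell-1}]$ and $W=[v_1,\dots,v_\ell]$,

$$\{Y^{(\ell)}=y^{(\ell)}\}=\{AV=W\}.$$

The right side is a system of linear constraints on $A$. Put

$$\mathsf b=(2\pi)^{-D/2}\prod_{t=1}^\ell\prod_{g=1}^Lh_{tg},\qquad\text{so that}\quad d^{-C}\le\mathsf b\le1 .$$

By (8) and (E2),

$$Q_{\tau(z,y),z}(y^{(\ell)})=\mathsf b^{\,n}\,e^{-nD/2+O(n\eta)}.\tag{9}$$

The next two lemmas produce the factors $\mathsf b^{\,n}$ and $e^{-nD/2}$ for the graph.

**Lemma C.3 (Fourier bound).** Suppose that under $\widetilde{\mathbb P}$ the edges are independent Bernoulli variables with variances $\rho\bar S_{z_jz_k}(1+O(\eta))$. Then $\widetilde{\mathbb P}(AV=W)\le\mathsf b^{\,n}e^{Cn\eta}$.

*Proof.* Let $\varepsilon=d^{-1/5}$.

**Step 1: a small set of nodes detects all frequencies.** Place each node in a set $\mathcal A$ independently with probability $\varepsilon$. Apply $\mathcal N_\ell$ and Chernoff's bound on a $1/n$-net, and use (E1) to pass from the net to all $\vartheta$. This shows that some realization has $|\mathcal A|\le2\varepsilon n$ and

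$$\sum_{k\in\mathcal A}\big(1-\cos(U_k\vartheta)\big)\ge c_1\varepsilon n/4\qquad(\vartheta\in\mathcal B,\ \|\vartheta\|\ge c_0).$$

Fix this realization. For $0<\|\vartheta\|<c_0$, apply the bound to $r\vartheta$, where $r=\lceil c_0/\|\vartheta\|\rceil$, and use $1-\cos rx\le r^2(1-\cos x)$. We obtain

$$\sum_{k\in\mathcal A}\big(1-\cos(U_k\vartheta)\big)\ge c\,\varepsilon n\min\{1,\|\vartheta\|^2\}\qquad(\vartheta\in\mathcal B).\tag{10}$$

**Step 2: inversion.** Keep only the constraints in the rows $I=[n]\setminus\mathcal A$. By (1), $U=VR$ for a triangular matrix $R$ with diagonal entries $h_{tg}$, $t<\ell$. Hence $\mathcal B$ is a fundamental domain for $2\pi R^{-1}\mathbb Z^D$. The matrix $AV$ is integer valued, so Fourier inversion gives

$$\widetilde{\mathbb P}(AV=W)\le\int_{\mathcal B^I}\Big|\widetilde{\mathbb E}\exp\Big(i\sum_{j\in I}\sum_kA_{jk}U_k\vartheta_j\Big)\Big|\prod_{j\in I}\frac{d\vartheta_j}{\operatorname{vol}\mathcal B}.$$

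The integrand factors over edges. An edge from $j\in I$ to $k\in\mathcal A$ has argument $U_k\vartheta_j$. An edge inside $I$ has argument $U_k\vartheta_j+U_j\vartheta_k$. We bound each factor by

$$|1-p+pe^{ix}|\le\exp\{-p(1-p)(1-\cos x)\}.$$

Split the integral according to the set $J=\{j\in I:\|\vartheta_j\|\le\varepsilon\}$. By (10), the edges from any $j\in I\setminus J$ to $\mathcal A$ contribute a factor at most $\zeta=e^{-cd\varepsilon^3}=e^{-cd^{2/5}}$. The sets $J$ with $|I\setminus J|>\varepsilon n$ thus contribute at most

$$2^n\zeta^{\varepsilon n}=2^ne^{-cnd^{1/5}}\le\mathsf b^{\,n}$$

in total. Every other set has $|J|\ge(1-3\varepsilon)n$.

**Step 3: the Gaussian integral.** Fix such a set $J$. Edges inside $J$ have arguments $O(\varepsilon\log n)$. Their factors multiply to at most $\exp\{-(1-C\eta)\mathcal Q/2\}$, where

$$\mathcal Q=\rho\sum_{j<k\in J}\bar S_{z_jz_k}(U_k\vartheta_j+U_j\vartheta_k)^2\ge0 .$$

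Define the $D\times D$ matrices $M_a=\sum_{j\in J\cap C_a}\vartheta_jU_j$. Expanding the square gives

$$\mathcal Q=\rho\sum_{j,k\in J}\bar S_{z_jz_k}(U_k\vartheta_j)^2+\rho\sum_{a,b}\bar S_{ab}\operatorname{tr}(M_aM_b)-2\rho\sum_{j\in J}\bar S_{z_jz_j}(U_j\vartheta_j)^2 .$$

At most $3\varepsilon n$ rows lie outside $J$, and each has squared norm $O(\log^2n)$. Also $\bar S\nu=s\mathbf 1+O(\beta)$. By (E2), the first term is therefore at least $(1-C\eta)\sigma^2\sum_j\|\vartheta_j\|^2$. The last term is $O(\rho\log^2n)\sum_j\|\vartheta_j\|^2$, which can be absorbed into this bound. The middle term vanishes on the subspace where all $M_a=0$, which has codimension at most $KD^2$.

By Courant–Fischer, all but $KD^2$ eigenvalues of $\mathcal Q$ are at least $(1-C\eta)\sigma^2$. The region of integration for $(\vartheta_j)_{j\in J}$ lies in a ball of radius $\sqrt n$, so the exceptional directions cost a factor $n^{O(1)}$. We integrate the other directions over the whole line.

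Since $(2\pi/\sigma^2)^{D/2}/\operatorname{vol}\mathcal B=\mathsf b$, the set $J$ contributes at most

$$n^{O(1)}e^{Cn\eta}\,\mathsf b^{|J|}\,\zeta^{|I\setminus J|}.$$

Here $\mathsf b^{|J|}\le\mathsf b^{\,n}d^{C\varepsilon n}\le\mathsf b^{\,n}e^{Cn\eta}$. Summing over $J$ and using $(1+\zeta)^n\le e^{n\eta}$ completes the proof. ∎

**Lemma C.4 (Tilting).** For $(z,y)\in\mathcal E\cap\mathcal N_\ell$,

$$\mathbb P_z(Y^{(\ell)}=y^{(\ell)})\le e^{Cn\eta}\,Q_{\tau(z,y),z}(y^{(\ell)}).$$

*Proof.* Define a deterministic matrix and a linear statistic of the edges by

$$\Psi=\frac1\sigma\sum_{t=1}^\ell(\xi_t\xi_{t-1}^\top+\xi_{t-1}\xi_t^\top),\qquad \mathcal H=\sum_{j<k}\Psi_{jk}(A-P)_{jk}=\sum_{t=1}^\ell\operatorname{tr}(\xi_t^\top X_0\xi_{t-1}).$$

On the event $AV=W$, equation (6) reads

$$X\xi_{t-1}=\xi_t+\xi_{t-2}-\mathbf 1\{t<m\}Z\Gamma_t\qquad(1\le t\le\ell).$$

By (E2), (E3) and $\|X-X_0\|=O(\eta)$, we have $\mathcal H=nD+O(n\eta)$ on this event.

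By (E1), $\max_{j,k}|\Psi_{jk}|=O(\eta)$. By (E2), the $C_a\times C_b$ block of $\sigma\Psi$ has squared Frobenius norm $n_an_b(2D+O(\eta))$. Therefore

$$\log\mathbb E_ze^{\mathcal H}\le\frac{1+C\eta}4\sum_{j,k}\rho\bar S_{z_jz_k}\Psi_{jk}^2=\frac{nD}2+O(n\eta).$$

Let $\widetilde{\mathbb P}$ have density proportional to $e^{\mathcal H}$ with respect to $\mathbb P_z$. Under it the edges remain independent, and their variances change by factors $1+O(\eta)$. Lemma C.3 gives

$$\mathbb P_z(AV=W)\le e^{-nD/2+Cn\eta}\,\widetilde{\mathbb P}(AV=W)\le\mathsf b^{\,n}e^{-nD/2+C'n\eta}.$$

Comparing with (9) proves the lemma. ∎

*Proof of Theorem C.1.* The event $\mathcal E\cap\mathcal N_1$ holds whp. For $\ell<m$, sum Lemma C.4 over the values of $y^{(\ell)}$ that occur on $(\mathcal E\cap\mathcal N_\ell)\setminus\mathcal N_{\ell+1}$, separately for each $\tau$. Lemma C.2 gives

$$\mathbb P_z\big((\mathcal E\cap\mathcal N_\ell)\setminus\mathcal N_{\ell+1}\big)\le n^{O(1)}e^{Cn\eta-cn}\to0 .$$

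By induction, $\mathcal E^*=\mathcal E\cap\mathcal N_m$ holds whp. Lemma C.4 with $\ell=m$ is the required bound. ∎

## D Proofs of the main guarantees

### D.1 Proof of the lower bound

*Proof of Theorem 5.2(i).* The standard lower bound on multinomial coefficients shows that each admissible $z$ has prior probability at most

$$n^{O(1)}\prod_{g,a}(\omega_{ga}/\alpha_g)^{n\omega_{ga}}\le e^{Cn\eta}\prod_j\nu_{z_j}.$$

The inequality uses Proposition 4.1. Define a law on all pairs $(z,y)$ by $Q_\tau(z,y)=Q_{\tau,z}(y)\prod_j\nu_{z_j}$. By Theorem C.1,

$$\mathbb P(z,y)\le e^{C_1n\eta}\,Q_{\tau(z,y)}(z,y)\qquad\text{on }\mathcal E^*.\tag{11}$$

Fix $\tau$, and hence $\Gamma_m$. Let $y_j$ denote the answers of node $j$. Under $Q_\tau$ the pairs $(z_j,y_j)$ are independent, and the answers below order $m$ are independent of $z_j$. Given those answers and $z_j=a$, the row $u_m(j)$ is a discretized $N(\Gamma_m(a),I_L)$. Its grid has mesh $O(1/\sigma)$ and does not depend on $a$. Thus

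$$r_j:=\mathbb E_{Q_\tau}\max_aQ_\tau(z_j=a\mid y_j)=1-\mathsf e(\Gamma_m)+O(1/\sigma).$$

The error in this Riemann sum is uniform in $\Gamma_m$, because on each grid cell the oscillation of a maximum is at most the sum of the oscillations.

Take any estimator $\hat z(y)$, conditioning on its randomness if it has any. Let $N_{\rm c}=\#\{j:\hat z_j=z_j\}$. The labels are independent given $y$, so for $x>0$,

$$\mathbb E_{Q_\tau}e^{xN_{\rm c}}\le\prod_j\big(1+(e^x-1)r_j\big).$$

This is the moment generating function of a sum of independent Bernoulli variables. Hoeffding's bound then gives, for any large constant $C_2$,

$$Q_\tau\big(N_{\rm c}/n\ge1-\mathsf e(\Gamma_m)+C_2\sqrt\eta\big)\le e^{-C_2^2n\eta}.$$

Choose $C_2^2>C_1+1$ and apply (11). Summing over the $n^{O(1)}$ values of $\tau$ and the $K!$ relabellings of $\hat z$ gives a probability tending to zero. ∎

### D.2 Proof of the upper bounds

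*Proof of Theorem 5.2(ii).* By Proposition 5.1(i), $\varrho^2/\Delta^2=O_P(1/\Lambda_m+1/d)$.

*Single linkage.* If $\Lambda_m/\log n\to\infty$, Proposition 5.1(iii) shows that whp every row is at distance less than $\Delta/4$ from its centre. All distances within communities are then smaller than all distances between them, so single linkage is exact.

*Approximate $k$-means.* We follow [9, Lemma 5.3]. The $n\times L$ matrix of fitted centres is within $C\|u_m-Z\Gamma_m\|_F$ of $Z\Gamma_m$ in Frobenius norm. So all but $Cn\varrho^2/\Delta^2=o_P(n)$ nodes have a fitted centre within $\Delta/4$ of their true centre. Whp each of these $K$ disjoint balls then contains exactly one fitted centre, and those nodes are labelled correctly up to a permutation.

*Mixture fit.* Let $f$ be bounded and Lipschitz. Under $Q_{\tau,z}$ the variables $f(\xi_m(j))$ are independent, with means $\int f\varphi+o(1)$. A deviation of fixed size in their average over $C_a$ has probability at most $e^{-cn}$. By Theorem C.1 and a sum over $\tau$, the empirical law of $\{u_m(j)-\Gamma_m(a):j\in C_a\}$ converges weakly in probability to $N(0,I_L)$.

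Both $\Gamma_m$ and $1/\Delta$ are tight. By passing to subsequences and using Skorokhod's representation, we may assume that these empirical laws converge and that $\Gamma_m\to\Gamma$, where $\Gamma$ has distinct rows. The fitted mixtures then converge weakly to $\sum_a\nu_aN(\Gamma(a),I_L)$, so $\widehat\Gamma$ is bounded.

Dividing characteristic functions by that of $N(0,I_L)$ shows that every limit point of $\widehat\Gamma$ gives the same mixing measure as $\Gamma$. It therefore equals $\Gamma$ up to a permutation preserving $\nu$. The fitted decision regions converge to the Bayes regions, whose boundaries lie in hyperplanes. Hence the limiting error is at most $\mathsf e(\Gamma)$. ∎

### D.3 Proofs of the regime corollaries

In the limit, $\bar B\nu=\kappa\mathbf 1$ and $\bar B$ is nonsingular. If $x\ne0$ has zero sum, then $x^\top T_\infty=s^{-1/2}x^\top\bar B\operatorname{diag}(\nu)$ is again nonzero with zero sum. Consequently,

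$$(e_a-e_b)^\top T_\infty^{m-1}\ \text{ is nonzero and has zero sum, for all }a\ne b.\tag{12}$$

*Proof of Corollary 5.3.* Under exact collapse with $m=1$, we have $\Gamma_1=0$ and $\Lambda_\star\to0$, so Theorem 5.2(i) gives all the claims. In every other case we show that

$$\Gamma_m/\sqrt{\Lambda_\star}\ \Rightarrow\ T_\infty^{m-1}\Xi,\quad\text{and the limit has distinct rows almost surely.}\tag{13}$$

Under exact collapse, this follows from Proposition 5.1 and (12).

With sampled labels, condition on $\omega$. The assignment is then uniform, and $\delta=O_P(n^{-1/2})$. Equation (2) and the multinomial central limit theorem give $\sqrt{n/d}\,\Gamma_1\Rightarrow\Xi$. Proposition 5.1 gives $\Gamma_m=T^{m-1}\Gamma_1+o_P(\sqrt{\Lambda_\star})$. If $x\ne0$ has zero sum, then $\bar Bx\ne0$ and $\nu^\top\bar Bx=0$, so each entry of $x^\top\Xi$ has positive variance. With (12), this proves (13).

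To apply Theorem 5.2 with sampled labels, restrict to those $\omega$ for which $\delta\le Mn^{-1/2}$ and the rows of $T^{m-1}\Gamma_1$ are at least $\sqrt{\Lambda_\star}/M$ apart. For large $M$ this has probability arbitrarily close to one. Along any sequence of such $\omega$, we have $\Lambda_m\asymp\Lambda_\star$ and the separation hypothesis holds. The conclusions therefore hold uniformly over these $\omega$ and can be averaged.

Part (i) now follows from Theorem 5.2, (13) and the continuity of $\mathsf e$, using a constant estimator when $\gamma=0$. Sufficiency in (ii) and (iii) is Theorem 5.2(ii).

For necessity, comparing two mixture components gives

$$\mathsf e(\Gamma)\ge2\big(\min_a\nu_a\big)\,\Phi\big(-\|\Gamma(1)-\Gamma(2)\|/2\big)\ge c\,e^{-\|\Gamma\|_F^2}.\tag{14}$$

If $\Lambda_\star$ is bounded along a subsequence, then $\Gamma_m$ is tight along it. Theorem 5.2(i) and (14) rule out weak consistency, and hence exact recovery.

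It remains to consider subsequences with $\Lambda_\star\to\infty$ and $\Lambda_\star=O(\log n)$. Since $d\le n$, the exponent of $d$ in $\Lambda_\star$ is at least two. Thus $n^{1/m}\le d\le C\sqrt{n\log n}$. It follows that $\rho\to0$, that $\Xi$ is centred, and that $\sqrt\eta\le n^{-2c_2}$ whp for some $c_2>0$.

A centred Gaussian gives positive mass to every ball around zero. By (13), the event $\|\Gamma_m\|_F^2\le c_2\log n$ therefore has probability bounded below. On this event (14) gives $\mathsf e(\Gamma_m)\ge cn^{-c_2}\gg\sqrt\eta$. By Theorem 5.2(i), every estimator makes an error with probability bounded below.

Finally, suppose $\Lambda_\star\asymp\log n$. Then $\varrho\le2$ whp. The support of the limit in (13) is a linear space containing a matrix with distinct rows. So for any constant $M$, the event $\Delta>M\sqrt{\log n}$ has probability bounded below. For large $M$, Proposition 5.1(iii) shows that single linkage is exact on this event, apart from a set of vanishing probability. ∎

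*Proof of Corollary 5.4.* If $\Lambda_m$ is bounded along a subsequence, Theorem 5.2(i) and (14) rule out weak consistency.

Suppose that $\Lambda_m\to\infty$, and let $x=e_1-e_2$. By (2) and Proposition 4.1, $\|x^\top\Gamma_1\|\asymp\sqrt d\,\delta$. This gives the separation hypothesis when $m=1$.

For $m\ge2$, (12) shows that $x^\top T_\infty^{m-1}$ is a nonzero multiple of $x^\top$. By Proposition 5.1(i), it is enough to show that $\|x^\top\bar u_1\|/\sqrt{\Lambda_1}$ is bounded away from zero in probability. Along subsequences with $\sqrt{nd}\,\delta\to\infty$, the term $x^\top\Gamma_1$ dominates. Along subsequences where $\sqrt{nd}\,\delta$ is bounded, the claim follows from the nondegenerate Gaussian limit in Proposition 5.1(ii). Theorem 5.2(ii) now applies. ∎

## E Proof for Section 4

*Proof of Proposition 4.1.* Write $\omega_g=(\omega_{ga})_a$. By definition, $\bar B\omega_g=\kappa\alpha_g\mathbf 1+O(\delta)$. Summing over $g$ gives $\bar B\nu=\kappa\mathbf 1+O(\delta)$. Hence $\bar B(\omega_g-\alpha_g\nu)=O(\delta)$, and $\bar B^{-1}$ is bounded. The bound on $\beta$ follows from $\bar S=\bar B+O(\rho)$ and $s=\kappa+O(\rho)$.

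Now let $\nu^\circ=\nu$ and $\delta'=d^{-1}\max_{b,b'}\|\mu_b-\mu_{b'}\|$. Since $(\mu_b)_g=d(\bar B\omega_g)_b$, we have $\delta'\le C\delta$. Conversely, the entries of each $\bar B\omega_g$ differ from one another by at most $\delta'$. Summing over $g$ and using $\kappa=\nu^\top\bar B\nu$ gives $\bar B\nu=\kappa\mathbf 1+O(\delta')$. Therefore

$$(\bar B\omega_g)_b=\nu^\top\bar B\omega_g+O(\delta')=\kappa\alpha_g+O(\delta'),$$

so $\delta\le C\delta'$.

If $\delta=0$, then $P^0O^\top=\kappa d\,\mathbf 1_n\alpha^\top$ and $P^0\mathbf 1_n=\kappa d\,\mathbf 1_n$. Iterating gives the last claim. ∎
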